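\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\lv}{\mathbf{1}}

\title{When to Skip and When to Switch: A Short Proof of the Age-Optimal Thresholds for Equal-Size Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bufferless source receives status updates according to a Bernoulli process and needs exactly $d\geq 2$ time slots to send each one. An update that arrives during a transmission is either discarded or replaces the one being sent. Wang, Feng and Yang showed that, among uniformly bounded online policies, the expected average Age of Information (AoI) is minimized by a renewal policy with a non-increasing sequence of switching thresholds. We give a short, self-contained proof. Once the optimal average AoI is subtracted, the cost of the interval between two deliveries is a parabola in its length. Of any two updates, the source should keep the one that would finish nearer the vertex, and this minimizes the parabola on every sample path. The proof establishes optimality among all online policies. It also shows that the thresholds are $\tau_i=m-i$ for a single integer $m$, which is determined by an explicit scalar equation.
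\end{abstract}

\section{Introduction}
A remote monitor knows only what its most recent update told it. The Age of Information (AoI), which is the time since that update was generated, measures how stale this knowledge is~\cite{KYG12}. On a slow link, keeping the AoI small involves a recurring choice. Replacing the update in service with a new arrival gives the monitor a more recent sample, but postpones the next delivery.

When the source decides when to sample, a deliberate wait can lower the average AoI~\cite{Sun17}. For an energy harvesting source with a unit battery, it is optimal to update as soon as energy is available and the AoI has reached a constant~\cite{WYW17,AYUP18}. Sampling combined with preemption is studied in \cite{AYP19,BU24}. For random arrivals and random service times, \cite{KAS18} compares dropping old and new updates, \cite{LUA26} evaluates multi-threshold policies by absorbing Markov chains, and \cite{LIU26} derives average-cost optimality equations for Poisson arrivals and service times with a density.

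Wang, Feng and Yang~\cite{WFY18} treated a bufferless source with Bernoulli arrivals and a constant transmission time $d$. Count slots from the last delivery, and suppose that the update in service arrived in slot $i$ and a new one arrives in slot $j$. Their main result \cite[Theorem~2]{WFY18} says that the optimal uniformly bounded policy switches exactly when $i\leq K$ and $j\leq\tau_i$, for some $\tau_1\geq\cdots\geq\tau_K$. The only proof we know of occupies four appendices of the journal version~\cite{WFY19}. It first reduces the problem to renewal policies. Two exchange arguments, each preserving the mean time between deliveries and lowering its second moment, then give sequential switching and the existence of thresholds. A last argument orders the thresholds. Reference~\cite{WFY19} also obtains threshold properties of Markov policies for updates of unequal size, by induction on discounted value iteration.

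In this paper, we prove the theorem of \cite{WFY18}, in the same model, by writing down the optimal policy and checking it. The policy switches if and only if $i+j\leq m$ for a suitable integer $m$. Between two deliveries it minimizes a certain quadratic cost on each sample path. These minima have mean zero, and adding them up proves optimality among all online policies. The renewal property, sequential switching and the ordered thresholds are then read off from the inequality $i+j\leq m$, so none of them needs its own argument. The proof consists of Lemmas~\ref{lemma:idle}--\ref{lemma:path} and Theorem~\ref{thm:main}, and uses neither dynamic programming nor renewal theory. Afterwards we show that the optimal renewal policy is unique up to ties, and we compute $m$.

Several ingredients are known. Subtracting the optimal rate from the cost is the parametric method of Dinkelbach~\cite{Din67}; see \cite[Ch.~6]{Fer} for its use in optimal stopping and \cite{AYUP18} for AoI. The unit-battery policy of \cite{WYW17,AYUP18} likewise picks the feasible time nearest to a constant. Lemma~\ref{lemma:idle} is stated without proof in \cite{WFY18,WFY19}, Lemma~\ref{lemma:path} is in the spirit of the monotone case of optimal stopping \cite[Ch.~5]{Fer}, and our summation step is the usual proof of Wald's identity. What we add is the observation that, in this model, an online source can always deliver the update that it would choose with hindsight under the quadratic cost.

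\section{System Model and Problem Formulation}\label{sec:model}
We use the model of \cite{WFY18}. Slot $t=1,2,\ldots$ is the interval $(t-1,t]$. An update arrives at the start of each slot with probability $p\in(0,1]$, independently across slots, and we write $q:=1-p$. A transmission takes $d\geq2$ slots, so an update started in slot $t$ is delivered at time $t+d-1$ unless it is interrupted. At each arrival the source either \emph{switches}, starting the new update and discarding any unfinished one, or \emph{skips}, discarding the new update. In a slot with no arrival it continues its transmission or remains idle.

Let $S_1<S_2<\cdots$ be the delivery times. At time $S_0:=0$ the source is idle and the AoI is $d$. The $n$th \emph{epoch} is $(S_{n-1},S_n]$ and has length $X_n:=S_n-S_{n-1}$; we allow an epoch that never ends. The AoI grows at unit rate and returns to $d$ at each delivery. For an integer horizon $T$, let $N=N(T)$ be the number of deliveries in $(0,T]$ and let $U:=T-S_N$. The integral of the AoI over $[0,T]$ is\footnote{In \cite{WFY18} the term $dU$ is printed as $dU/2$. With either version the difference is at most $d\sqrt{R(T)}$, so the objective is the same.}
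\begin{align}\label{eqn:R}
R(T)=\sum_{n=1}^{N}\Big(dX_n+\frac{X_n^2}{2}\Big)+dU+\frac{U^2}{2}.
\end{align}

A policy is \emph{online} if its decision in slot $t$ depends only on the arrivals in slots $1,\ldots,t$ and, possibly, on randomness independent of the arrivals. Over the set $\Pi$ of online policies, the goal is to minimize
\begin{align*}
J(\pi):=\limsup_{T\to\infty}\frac{\Eb[R(T)]}{T}.
\end{align*}
A \emph{renewal policy} applies the same rule in every epoch to the arrivals of that epoch, with fresh randomness if it uses any. The class $\Pi'\subseteq\Pi$ of \emph{uniformly bounded} policies in \cite{WFY18} consists of those for which every $X_n$ is at most a fixed square-integrable function of the arrival slots after $S_{n-1}$, counted from $S_{n-1}$.

\section{Structure of the Optimal Policy}\label{sec:structure}
Call a policy \emph{non-idling} if it starts every update that finds the source idle.

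\begin{Lemma}\label{lemma:idle}
For every $\pi\in\Pi$ there is a non-idling $\pi'\in\Pi$ whose AoI never exceeds that of $\pi$.
\end{Lemma}
\begin{Proof}
Let $\pi'$ simulate $\pi$ and start an update exactly when $\pi$ starts it or $\pi'$ is idle. Whenever $\pi$ is sending an update, $\pi'$ is sending the same one. Hence $\pi'$ makes every delivery that $\pi$ makes.
\end{Proof}

We next describe the epoch lengths available to a non-idling source.

\begin{Definition}[Burst]
For an integer $s\geq0$, let $x_1<x_2<\cdots$ be the arrival slots after time $s$, counted from $s$. The burst after $s$ is $x_1,\ldots,x_M$, where $M$ is the first index with $x_{M+1}-x_M\geq d$. If there is no such index, the burst is the whole sequence. Its set of completion times is
\[
\Cc_s:=\{x+d-1: x\text{ is in the burst after }s\}.
\]
\end{Definition}

The set $\Cc_s$ depends only on the arrivals after time $s$, and its law does not depend on $s$. Let $Y:=\min\Cc_0$, which is a geometric random variable plus $d-1$. For real $\lambda$, define
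\begin{align*}
h_\lambda(y):=\frac{y^2}{2}-\lambda y,\qquad
F(\lambda):=\Eb\Big[\min_{y\in\Cc_0}h_\lambda(y)\Big].
\end{align*}

\begin{Lemma}\label{lemma:root}
The function $F$ has a unique zero $\theta$. With $h:=h_\theta$, the identically distributed variables $Z_s:=\min_{y\in\Cc_s}h(y)$ have mean zero and finite variance.
\end{Lemma}
\begin{Proof}
The minimum defining $F(\lambda)$ lies between $-\lambda^2/2$ and $h_\lambda(Y)$, so it is square-integrable. It is a minimum of affine functions of $\lambda$ with slopes at most $-d$. Thus $F$ is finite and concave, hence continuous, and it decreases strictly to $-\infty$. Finally, $F(0)>0$.
\end{Proof}

From now on, slots within an epoch are counted from its start. For $i<j$ we have
\begin{align}\label{eqn:diff}
&h_\lambda(j+d-1)-h_\lambda(i+d-1)\nonumber\\
&\qquad=\tfrac12(j-i)(i+j+2d-2-2\lambda).
\end{align}

\begin{Definition}[Comparison Policy]
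The policy $\pi^*$ is non-idling. While sending the update from slot $i$ of an epoch, it switches to an arrival in slot $j$ if and only if $h(j+d-1)<h(i+d-1)$.
\end{Definition}

By (\ref{eqn:diff}), and because $i+j\geq3$, this condition is equivalent to
\begin{align}\label{eqn:rule}
i+j\leq m,\quad\text{where } m:=\max\{2,\lceil2\theta\rceil-2d+1\}.
\end{align}

\begin{Lemma}\label{lemma:path}
If an epoch of a non-idling policy starts at time $s$ and has finite length $X$, then $h(X)\geq Z_s$. Under $\pi^*$,
\[
X\leq\max\{x_1,m\}+d-1\quad\text{and}\quad h(X)=Z_s.
\]
\end{Lemma}
\begin{Proof}
A non-idling source is busy from slot $x_1$ until the epoch ends. If the burst has a last slot $x_M$ and the epoch reaches it, then the update being sent in that slot is completed by slot $x_M+d-1$, before the next arrival. The delivered update therefore always belongs to the burst. So $X\in\Cc_s$ and $h(X)\geq Z_s$.

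Once busy, $\pi^*$ does not switch after slot $m$, which gives the bound on $X$. It always holds an update whose completion time minimizes $h$ among the arrivals so far. Hence $h(X)\leq h(y)$ for all $y\in\Cc_s$ with $y\leq X$. Suppose that $X$ has a successor $y'$ in $\Cc_s$. Since $y'-X<d$, the corresponding update arrived during the final transmission and was skipped, so $h(y')\geq h(X)$. By convexity, $h(y)\geq h(X)$ for all $y\geq y'$. Thus $X$ minimizes $h$ over $\Cc_s$.
\end{Proof}

\begin{Theorem}\label{thm:main}
Let $d\geq2$ and $0<p\leq1$. The policy $\pi^*$ is a renewal policy in $\Pi'$, and
\[
J(\pi^*)=d+\theta\leq J(\pi)\quad\text{for every }\pi\in\Pi.
\]
Put $K:=\lfloor m/2\rfloor$ and $\tau_i:=m-i$, so that $\tau_1>\cdots>\tau_K\geq K$. Suppose that $\pi^*$ is sending the update from slot $i$ of an epoch when another arrives in slot $j$. If $i\leq K$ and $j\leq\tau_i$, it switches. Otherwise it skips this arrival and every later one until the transmission is complete.
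\end{Theorem}
\begin{Proof}
The renewal and threshold properties are immediate from (\ref{eqn:rule}), and $\pi^*\in\Pi'$ by the bound in Lemma~\ref{lemma:path}. To prove optimality, it suffices by Lemma~\ref{lemma:idle} to consider a non-idling $\pi\in\Pi$. Let
\begin{align*}
W:=\sum_{n=0}^{N}Z_{S_n}=\sum_{s=0}^{T}Z_s\,\lv\{s=S_n\text{ for some }n\geq 0\}.
\end{align*}
The $s$th indicator is determined by the arrivals in slots $1,\ldots,s$ and the policy's randomness, whereas $Z_s$ is determined by later arrivals. The two are independent, so $\Eb[W]=0$. By (\ref{eqn:R}) and Lemma~\ref{lemma:path},
\begin{align}\label{eqn:key}
R(T)-(d+\theta)T&=\sum_{n=1}^{N}h(X_n)+h(U)\nonumber\\
&\geq W-Z_{S_N}+h(U),
\end{align}
with equality under $\pi^*$.

It remains to bound the two boundary terms. From $Z_{S_N}^2\leq\sum_{s=0}^TZ_s^2$ we get $\Eb|Z_{S_N}|=O(\sqrt T)$. We always have $h(U)\geq-\theta^2/2$. Under $\pi^*$, convexity and $0\leq U<X_{N+1}$ also give
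\[
h(U)\leq\max\{h(0),h(X_{N+1})\}\leq|Z_{S_N}|.
\]
Taking expectations in (\ref{eqn:key}) yields $\Eb[R(T)]\geq(d+\theta)T-O(\sqrt T)$ under $\pi$, and $\Eb[R(T)]=(d+\theta)T+O(\sqrt T)$ under $\pi^*$.
\end{Proof}

\textbf{Remark:} This proves \cite[Theorem~2]{WFY18}, together with the optimality of renewal policies and of sequential switching \cite[Theorem~1 and Lemma~2]{WFY18}. The state variables of \cite{WFY18} are the AoI $\Delta=d+j-1$ and the age $L=j-i$ of the update in service. In those terms, $\pi^*$ switches if and only if $\Delta-L/2<\theta$.

A long-run average is insensitive to the decisions in any fixed initial period, so $\pi^*$ is not the only optimal policy in $\Pi'$. Among renewal policies, however, the only freedom is at a \emph{tie}, where $i+j=2\theta-2d+2$ and the two updates have the same value of $h$.

\begin{Theorem}\label{thm:unique}
Let $d\geq2$ and $0<p\leq1$. Almost surely, an optimal renewal policy is non-idling and obeys the rule (\ref{eqn:rule}), except possibly at ties.
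\end{Theorem}
\begin{Proof}
We use the renewal reward theorem \cite[Sec.~3.6]{Ross}: if the pairs $(X_n,r_n)$ are i.i.d.\ with $r_n\geq0$ and $\Eb[X_1]<\infty$, then $\Eb[\sum_{n\leq N(T)}r_n]/T\to\Eb[r_1]/\Eb[X_1]$. The case $\Eb[r_1]=\infty$ follows by truncation.

Let $\pi$ be an optimal renewal policy and let $X:=X_1$. If $\Eb[X]=\infty$, then $N(T)/T\to0$ almost surely. Since $R(T)\geq T^2/(2N(T)+2)$ by the Cauchy--Schwarz inequality, Fatou's lemma would give $J(\pi)=\infty$. So $\Eb[X]<\infty$, and $d+\theta=J(\pi)\geq d+\Eb[X^2]/(2\Eb[X])$. That is, $\Eb[h(X)]\leq0$.

If $p=1$, then $\theta=d/2$ and $m=2$. As $X\geq d$, the inequality $\Eb[h(X)]\leq0$ forces $X=d$, which is the claim. Now let $p<1$. Any decision is then followed by $d-1$ slots without arrivals with probability $q^{d-1}>0$.

Suppose that $\pi$ skips while idle and $d-1$ empty slots follow. The policy $\pi'$ of Lemma~\ref{lemma:idle} then makes an extra delivery, and its AoI in the next slot is lower by at least one. If an epoch contained this event with positive probability, the renewal reward theorem would give $J(\pi')<J(\pi)$. Hence $\pi$ is non-idling.

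Now $h(X)\geq Z_0$ and $\Eb[h(X)]\leq0=\Eb[Z_0]$, so $h(X)=Z_0$ almost surely. A violation of (\ref{eqn:rule}) away from a tie keeps the strictly worse of two updates in the burst. If $d-1$ empty slots follow, that update is delivered and $h(X)>Z_0$. Violations therefore have probability zero.
\end{Proof}

\section{Threshold Computation}\label{sec:compute}
\subsection{Scalar equation}
The thresholds are found in \cite{WFY18} by value iteration on a truncated Markov decision process. By Theorem~\ref{thm:main}, it is enough to locate the zero of $F$, and $F$ can be written as a finite sum.

Let $u_i$ be the probability that slot $i$ belongs to the burst after time $0$. Conditioning on the previous arrival, if there is one, gives
\begin{align*}
u_i=pq^{i-1}+\sum_{k=\max\{1,i-d+1\}}^{i-1}u_k\,pq^{i-k-1},
\end{align*}
with the convention $0^0=1$. For $i<j<i+d$, slots $i$ and $j$ are consecutive members of the burst with probability $u_ipq^{j-i-1}$. By (\ref{eqn:diff}), the negative increments of $h_\lambda$ along $\Cc_0$ precede all the others. The minimum of $h_\lambda$ on $\Cc_0$ is thus $h_\lambda(Y)$ plus the sum of the negative increments, and
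\begin{align}\label{eqn:F}
&2F(\lambda)=\Eb[Y^2]-2\lambda\Eb[Y]\nonumber\\
&\ -\!\!\sum_{1\leq i<j<i+d}\!\!u_ipq^{j-i-1}(j-i)(2\lambda-2d+2-i-j)^+.
\end{align}
Here $\Eb[Y]=d+w$ and $\Eb[Y^2]=(d+w)^2+w(w+1)$, where $w:=q/p$.

The \emph{myopic} policy of \cite{WFY18} is the non-idling policy that never interrupts a transmission. The simulations there show that its gap to the optimum is close to zero for large $p$. Equation (\ref{eqn:F}) tells us when the gap is exactly zero.

\begin{Corollary}\label{cor:myopic}
The myopic policy is optimal if and only if $p\geq\big(1+\sqrt{d(d+1)/2}\,\big)^{-1}$.
\end{Corollary}
\begin{Proof}
Its epoch lengths are i.i.d.\ copies of $Y$, so its average AoI is $d+\theta_0$ with $\theta_0:=\Eb[Y^2]/(2\Eb[Y])$. It is optimal exactly when $F(\theta_0)=0$, that is, when the sum in (\ref{eqn:F}) vanishes at $\lambda=\theta_0$. The pair $(i,j)=(1,2)$ has the smallest value of $i+j$ and has weight $p^2>0$. The condition is therefore $2\theta_0\leq2d+1$, which simplifies to $2w^2\leq d(d+1)$.
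\end{Proof}

\subsection{Numerical results}
For $d=10$, Corollary~\ref{cor:myopic} shows that interrupting transmissions helps exactly when $p<1/(1+\sqrt{55})\approx0.119$.

The example $d=10$, $p=0.07$ of \cite{WFY18} can be solved by hand. We have $\Eb[Y]=163/7$ and $\Eb[Y^2]=35869/49$, so $2F(16)\leq-643/49<0$. Since $u_i\leq p$,
\begin{align*}
2F(15.5)&\geq\frac{498}{49}-p^2\sum_{1\leq i<j}(j-i)(13-i-j)^+\\
&=\frac{498}{49}-420p^2>0.
\end{align*}
Hence $31<2\theta<32$, which gives $m=13$, $K=6$ and $\tau_i=13-i$. The value $\tau_1=12$ acts as $10$, because the update from slot $1$ is complete at the end of slot $10$.

For these parameters, \cite{WFY18,WFY19} report $(\tau_1,\ldots,\tau_4)=(9,8,7,6)$ from value iteration with a capped AoI. Those values have the form $m-i$, but with a smaller $m$ than the exact one for the model of Section~\ref{sec:model}. We have not rerun that computation and do not know the cause of the difference. It does not affect their structural theorem.

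\end{document}
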